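# Stochastic Composite Optimization with White Noise: Variance Reduction, Acceleration, and the Value of Randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimate sequences give optimal algorithms for finite sums with noisy gradients when each error has zero mean given the past. We ask what remains when the errors are only white, that is, centered and uncorrelated. For smooth strongly convex problems with condition number $\kappa$, we prove that every deterministic algorithm then loses a factor $\log^2\kappa$ in the noise term, even if the noise is additive and drawn in advance. This factor is sharp. Randomization removes it: an SVRG estimator whose two gradients are queried in random order attains the accelerated complexity known for independent perturbations. If the white errors may depend on the queries, the factor is necessary for randomized algorithms too. Finally, we show that proximal stochastic gradient descent loses at most a squared logarithm, whereas its usual accelerated version can lose a power of $\kappa$.

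## 1. Introduction

The subject of this paper is the composite finite-sum problem

$$\min_{x\in\mathbb R^p}\Big\{F(x)=f(x)+\psi(x)\Big\}\qquad\text{with}\qquad f=\frac1n\sum_{i=1}^nf_i. \tag{1}$$

Each $f_i$ is convex and $L$-smooth, $f$ is $\mu$-strongly convex with $\mu>0$, and $\psi$ is proper, convex and lower semi-continuous. We write $\kappa=L/\mu$, and denote the minimizer by $x^\star$ and the minimum by $F^\star$. The functions $f_i$ are accessed only through noisy gradients: the $t$-th oracle call, at index $i$ and point $x$, returns $\nabla f_i(x)+e_t$.

Kulunchakov and Mairal (2020) treat this problem with stochastic estimate sequences. For independent perturbations of variance $\sigma^2$ and an initial gap at most $\Delta$, they give the bound

$$O\Big(\big(n+\sqrt{n\kappa}\big)\log\frac\Delta\varepsilon\Big)+O\Big(\frac{\sigma^2}{\mu\varepsilon}\Big) \tag{2}$$

on the number of calls needed to reach expected accuracy $\varepsilon$. The case $n=1$ is due to Ghadimi and Lan (2013). The second term cannot be improved (Nemirovski and Yudin, 1983), and the first is optimal up to logarithms (Woodworth and Srebro, 2016).

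Only the variance appears in (2), yet the analysis needs gradient estimates that are unbiased *given the past*. There are two reasons to question this requirement. On a quadratic, the expected error of a linear method depends only on the mean and covariance of the noise. Also, the accelerated SVRG algorithm of Kulunchakov and Mairal reuses one noisy anchor gradient for about $n$ steps, so its own errors cancel over time without being conditionally centered. We therefore ask whether (2) still holds under the sole assumption that

$$\mathbb E[e_t]=0,\qquad \mathbb E[e_se_t^\top]=0\ \text{ for } s\ne t,\qquad \mathbb E\|e_t\|^2\le\sigma^2. \tag{3}$$

We call such errors **white**. We call them **exogenous** if the whole sequence is drawn in advance, independently of the algorithm's random choices. Otherwise they may depend on past and current queries, and (3) refers to the errors produced during the run.

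Most work on dependent noise assumes more structure than (3). Examples are Markov or mixing observations (Duchi et al., 2012; Beznosikov et al., 2023; see also Fort et al., 2026) and linear filters of independent variables (Koloskova et al., 2023). The closest work we know is that of Chandak et al. (2026), who use only second-order assumptions and obtain constants polynomial in $\kappa$. One may also average many calls at each point and treat the remainder as a worst-case error (Jambulapati et al., 2021; Gaucher et al., 2026). This gives a noise term $\sqrt\kappa\,\sigma^2/(\mu\varepsilon)$, up to logarithms.

Our results are the following.

- **A lower bound for white noise.** Every deterministic algorithm needs
$$\Omega\Big(\frac{\sigma^2\log^2\kappa}{\mu\varepsilon}\Big)$$
calls, for small $\varepsilon$, against some exogenous white noise with constant covariance. The same bound holds for randomized algorithms when the white errors may depend on the queries.

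- **No loss with randomization.** For exogenous white noise, a randomized algorithm attains (2). It uses the SVRG anchor to symmetrize the errors, so this construction is useful even when $n=1$.

- **A matching upper bound for all white errors.** A variant of the same algorithm, which is deterministic when $n=1$, has complexity
$$O\Big(\big(n+\sqrt{n\kappa}\big)\log\frac\Delta\varepsilon\Big)+O\Big(\frac{\sigma^2\log^2(2\kappa)}{\mu\varepsilon}\Big).$$

- **The classical iterations.** Proximal SGD has the optimal noise term among deterministic methods. The noise floor of accelerated SGD can exceed the known bound by a factor of order $\kappa^{1/4}$.

The optimal factor in front of $\sigma^2/(\mu\varepsilon)$ is thus known up to constants in all four cases:

| | Exogenous white noise | Query-dependent white noise |
|---|---|---|
| Deterministic algorithms ($n=1$) | $\log^2(2\kappa)$ | $\log^2(2\kappa)$ |
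| Randomized algorithms | $1$ | $\log^2(2\kappa)$ |

Section 2 describes the algorithm and Section 3 analyzes it. Section 4 proves the lower bound, Section 5 examines the classical iterations, and Section 6 discusses limitations. Throughout, $H_N=\sum_{i=1}^N1/i$.

## 2. A Framework Based on Surrogates with Several Time Scales

The algorithm combines an iteration that limits the movement of the iterates on several time scales with a gradient estimator built from paired calls.

### 2.1 A Proximal Iteration with Several Centers

Fix a horizon $K$ and block lengths $m_1,\dots,m_J$ that divide $K$, with $m_J=K$. For each $j$, cut $\{1,\dots,K\}$ into consecutive blocks of length $m_j$. Starting from $v_0=x_0$ and given gradient estimates $g_k$, set

$$v_k=\operatorname*{argmin}_x\Big\{g_k^\top x+\psi(x)+\frac\gamma2\|x-v_{k-1}\|^2+\sum_{j=1}^J\frac{\gamma}{2Jm_j}\|x-c_k^j\|^2\Big\}. \tag{D}$$

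Here $c_k^j$ is the average of the iterates $v$ over the block of length $m_j$ preceding the one that contains $k$. On the first block, $c_k^j=x_0$. Each step uses one evaluation of the proximal operator of $\psi$, and the method stores $O(J)$ vectors.

### 2.2 Gradient Estimator and Algorithm

A *paired difference* $D_i(x,x')$ makes two consecutive calls to $f_i$, one at $x$ and one at $x'$, and subtracts the answer at $x'$ from the answer at $x$. Thus

$$D_i(x,x')=\nabla f_i(x)-\nabla f_i(x')+\chi\,(e_t-e_{t+1}), \tag{4}$$

where $\chi=1$ if $x$ is queried first and $\chi=-1$ otherwise.

> **Algorithm 1. Iteration (D) with paired differences**
>
> **Input:** $x_0\in\operatorname{dom}\psi$; epoch length $m$ and number of epochs $S\ge2$, both powers of two; batch size $b$; $\theta\in(0,1/2]$.
>
> 1. Set $K=mS$, $\gamma=3L\theta$ and $v_0=\tilde x_0=x_0$.
> 2. Let $z_0$ be the average answer over $\lceil Kb/n\rceil$ passes through $f_1,\dots,f_n$ at $x_0$.
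> 3. For $s=1,\dots,S$:
>    - Let $\bar z_s$ be $z_0$ plus the average of $D_i(\tilde x_{s-1},x_0)$ over $\lceil mb/n\rceil$ passes through $i=1,\dots,n$.
>    - For $k$ in the epoch $E_s=\{(s-1)m+1,\dots,sm\}$:
>      - Set $y_{k-1}=\theta v_{k-1}+(1-\theta)\tilde x_{s-1}$ and draw $i_k$ uniformly.
>      - Let $g_k$ be $\bar z_s$ plus the average of $b$ evaluations of $D_{i_k}(y_{k-1},\tilde x_{s-1})$.
>      - Compute $v_k$ by (D) and set $x_k=\theta v_k+(1-\theta)\tilde x_{s-1}$.
>    - Set $\tilde x_s=\frac1m\sum_{k\in E_s}x_k$.
>
> **Output:** $\hat x=\frac1S\sum_{s=1}^S\tilde x_s$.

We consider two variants.

- **Random order:** the signs $\chi$ are independent fair coins, $J=3$, and $(m_1,m_2,m_3)=(1,m,K)$.
- **Fixed order:** $\chi=1$ always, $J=\log_2K$, and $m_j=2^j$.

**Relation to existing approaches.** The coupling of $v_k$ with the anchor is that of MiG (Zhou et al., 2018), and we absorb the sampling variance as in Allen-Zhu (2017). Quadratic terms with geometric weights appear in recursive regularization (Allen-Zhu, 2018). Randomizing measurements to neutralize exogenous disturbances is a classical idea, used in zeroth-order optimization by Granichin (2002). The dyadic decomposition for the fixed-order variant comes from the proof of the Rademacher–Menshov theorem (see Kashin and Saakyan, 1989).

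## 3. Convergence Analysis

We first prove a deterministic inequality and a generic convergence result, and then apply them to the two variants.

### 3.1 Generic Convergence Result

**Proposition 1 (Key relation).** *For any vectors $g_k$ and any $u\in\operatorname{dom}\psi$, iteration (D) satisfies*

$$\sum_{k=1}^K\Big[g_k^\top(v_k-u)+\psi(v_k)-\psi(u)+\frac\gamma2\|v_k-v_{k-1}\|^2+\sum_{j=1}^J\frac{\gamma}{2Jm_j}\|v_k-c_k^j\|^2\Big]\le\gamma\|u-x_0\|^2 .$$

**Proof.** By strong convexity of the surrogate in (D), the $k$-th bracket is at most

$$\frac\gamma2\big(\|u-v_{k-1}\|^2-\|u-v_k\|^2\big)+\sum_j\frac{\gamma}{2Jm_j}\big(\|u-c_k^j\|^2-\|u-v_k\|^2\big).$$

The first part telescopes to at most $\frac\gamma2\|u-x_0\|^2$. Now fix $j$ and a block of length $m_j$, with center $c$ and average iterate $c'$. By Jensen's inequality, the $j$-th term summed over this block is at most $\frac\gamma{2J}(\|u-c\|^2-\|u-c'\|^2)$. Since $c'$ is the center of the next block, these quantities telescope to at most $\frac\gamma{2J}\|u-x_0\|^2$. Summing over $j$ concludes. ∎

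For $k\in E_s$, denote the noiseless SVRG estimator by

$$h_k=\nabla f_{i_k}(y_{k-1})-\nabla f_{i_k}(\tilde x_{s-1})+\nabla f(\tilde x_{s-1}).$$

**Theorem 2 (General convergence result).** *Let $x_0$ be possibly random, with $\mathbb E[F(x_0)]<\infty$. Assume that $g_k-h_k=\sum_{j=1}^J\zeta_k^j$, where*

$$\sum_{k=1}^K\mathbb E\|\zeta_k^j\|^2\le\frac{\omega^2K}{m_j}\ \text{ for } j\le J,\qquad \sum_{k=1}^K\mathbb E\big[(\zeta_k^j)^\top(x^\star-c_k^j)\big]=0\ \text{ for } j<J. \tag{5}$$

*Then*

$$\mathbb E[F(\hat x)-F^\star]\le\frac{\mathbb E[F(x_0)-F^\star]}{\theta S}+\frac{2\gamma\,\mathbb E\|x_0-x^\star\|^2}{K}+\frac{J^2\omega^2}{\gamma}. \tag{6}$$

**Proof.** All updates are Lipschitz, so the iterates are square integrable. The values $\psi(v_k)$ are integrable by the first display in the previous proof and an affine minorant of $\psi$.

Fix $k\in E_s$. Write $y=y_{k-1}$, $\tilde x=\tilde x_{s-1}$ and $d_k=v_k-v_{k-1}$, and set

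$$B_k=f(\tilde x)-f(y)-\nabla f(y)^\top(\tilde x-y)\ge0.$$

We have $x_k-y=\theta d_k=\theta(v_k-y)+(1-\theta)(\tilde x-y)$. Smoothness of $f$ and convexity of $f$ and $\psi$ give

$$F(x_k)-F^\star\le(1-\theta)\big(F(\tilde x)-F^\star-B_k\big)+\theta\Big[\nabla f(y)^\top(v_k-x^\star)+\psi(v_k)-\psi(x^\star)+\frac{L\theta}2\|d_k\|^2\Big].$$

Let $\xi_k=\nabla f(y)-h_k$. Given everything that precedes the draw of $i_k$, this vector has zero mean and second moment at most $2LB_k$, by Theorem 2.1.5 of Nesterov (2004) applied to each $f_i$. Moreover,

$$\xi_k^\top(v_k-x^\star)\le\xi_k^\top(v_{k-1}-x^\star)+\frac{\|\xi_k\|^2}{4L\theta}+L\theta\|d_k\|^2 .$$

After multiplication by $\theta$, the middle term contributes at most $\mathbb E[B_k]/2\le(1-\theta)\mathbb E[B_k]$. Hence

$$\mathbb E[F(x_k)-F^\star]\le(1-\theta)\,\mathbb E[F(\tilde x_{s-1})-F^\star]+\theta\,\mathbb E[R_k],$$

with $R_k=h_k^\top(v_k-x^\star)+\psi(v_k)-\psi(x^\star)+\frac\gamma2\|d_k\|^2$. Sum over $k$, use convexity of $F$ within each epoch, and rearrange:

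$$\theta m\sum_{s=1}^S\mathbb E[F(\tilde x_s)-F^\star]\le m\,\mathbb E[F(x_0)-F^\star]+\theta\sum_{k=1}^K\mathbb E[R_k]. \tag{7}$$

Proposition 1 with $u=x^\star$, followed by Young's inequality on $(\zeta_k^j)^\top(c_k^j-v_k)$, yields

$$\sum_kR_k\le\gamma\|x_0-x^\star\|^2+\sum_{j,k}\Big[(\zeta_k^j)^\top(x^\star-c_k^j)+\frac{Jm_j}{2\gamma}\|\zeta_k^j\|^2\Big].$$

The linear terms with $j<J$ vanish in expectation. For $j=J$ we have $c_k^J=x_0$, so the linear terms sum to at most $\gamma\|x_0-x^\star\|^2+\frac K{4\gamma}\sum_k\|\zeta_k^J\|^2$. By (5),

$$\sum_k\mathbb E[R_k]\le2\gamma\,\mathbb E\|x_0-x^\star\|^2+\frac{KJ^2\omega^2}\gamma .$$

Insert this in (7), divide by $\theta K$, and use convexity of $F$. ∎

### 3.2 Complexity under White Noise

**Proposition 3 (Decomposition of the errors).** *Condition (5) holds with $\omega^2=10\sigma^2/b$ in both of the following cases:*

1. *the random-order variant with exogenous white errors;*
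2. *the fixed-order variant with any white errors.*

**Proof.** The times at which each group of calls is made are deterministic.

*Case 1.* For $k\in E_s$, let $\zeta_k^1$, $\zeta_k^2$ and $\zeta_k^3$ be the oracle errors contained in $g_k-\bar z_s$, in $\bar z_s-z_0$ and in $z_0$, respectively.

Condition on the entire sequence $(e_t)$. By exogeneity, the signs in (4) remain independent fair coins. The signs in $\zeta_k^1$ are drawn after $c_k^1=v_{k-1}$ is determined, and those in $\zeta_k^2$ after $c_k^2$ is determined. This proves the second part of (5).

Independence of the signs and $\mathbb E\|e_t-e_{t+1}\|^2\le4\sigma^2$ give $\mathbb E\|\zeta_k^1\|^2\le4\sigma^2/b$ and $\mathbb E\|\zeta_k^2\|^2\le4\sigma^2/(mb)$. Finally, (3) gives $\mathbb E\|\zeta_k^3\|^2\le\sigma^2/(Kb)$.

*Case 2.* Now $\zeta_k=g_k-h_k$ is a linear combination of the $e_t$ with deterministic coefficients. For every interval $I\subseteq\{1,\dots,K\}$, (3) gives

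$$\mathbb E\Big\|\sum_{k\in I}\zeta_k\Big\|^2\le\sigma^2\Big(\frac{2|I|}b+\sum_s\frac{2|I\cap E_s|^2}{mb}+\frac{|I|^2}{Kb}\Big)\le\frac{5\sigma^2|I|}b .$$

Let $P_j$ replace a sequence by its averages over the blocks of length $2^j$. These are nested orthogonal projections, and $P_0$ is the identity. Set

$$\zeta^j=(P_{j-1}-P_j)\zeta\ \text{ for } j<J,\qquad \zeta^J=P_{J-1}\zeta.$$

For $j<J$, the sequence $\zeta^j$ sums to zero on each block of length $2^j$, and $c^j$ is constant there. The second part of (5) therefore holds pathwise. For the first part,

$$\sum_k\mathbb E\|\zeta_k^j\|^2\le\sum_k\mathbb E\|(P_{j-1}\zeta)_k\|^2\le\frac K{2^{j-1}}\cdot\frac{5\sigma^2}b. \qquad∎$$

**Corollary 4 (Accelerated variance reduction under white noise).** *Let $F(x_0)-F^\star\le\Delta$ and $\varepsilon\le\Delta/2$. In either case of Proposition 3, Algorithm 1 with restarts reaches expected accuracy $\varepsilon$ after*

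$$O\Big(\big(n+\sqrt{n\kappa}\big)\log\frac\Delta\varepsilon\Big)+O\Big(\frac{J^2\sigma^2}{\mu\varepsilon}\Big)$$

*calls, with $J=3$ in the first case and $J\le\log_2(64\kappa)$ in the second.*

**Proof.** Let $m$ be the largest power of two not exceeding $\min(n,\kappa)$, and let $\theta=\frac12\sqrt{m/\kappa}$. Let $S$ be the power of two in $[32\sqrt{\kappa/m},\,64\sqrt{\kappa/m})$. Then $K\le64\sqrt{m\kappa}\le64\kappa$ and $\gamma\ge3\mu K/128$. Since $\frac\mu2\|x_0-x^\star\|^2\le F(x_0)-F^\star$, inequality (6) becomes

$$\mathbb E[F(\hat x)-F^\star]\le\frac14\,\mathbb E[F(x_0)-F^\star]+\frac{430J^2\sigma^2}{\mu Kb}.$$

For $r=1,\dots,\lceil\log_2(\Delta/\varepsilon)\rceil$, run the algorithm from the previous output, with

$$\varepsilon_r=2^{-r}\Delta,\qquad b_r=1+\Big\lfloor\frac{860J^2\sigma^2}{\mu K\varepsilon_r}\Big\rfloor .$$

By induction, the expected gap after run $r$ is at most $\varepsilon_r$. That run makes at most $5Kb_r+3nS$ calls, and $K+nS=O(n+\sqrt{n\kappa})$. Summing over $r$ concludes. ∎

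In the random-order variant, whiteness is used only to bound the error of $z_0$. The other errors may form any exogenous sequence with second moments at most $\sigma^2$.

## 4. A Lower Bound for White Noise

An algorithm is now any measurable rule that chooses queries and an output from the previous answers. We impose no span condition and no bound on the queries. We take $\psi=0$ and $n=1$; for general $n$, take all $f_i$ equal.

**Theorem 5 (The squared logarithm is necessary).** *Let $\sigma>0$, let $1\le N\le T$ be integers with $2\cdot10^6N^3\le\kappa$, and set*

$$\varepsilon=\frac{\sigma^2\log^2(N+1)}{10^4\,\mu T}.$$

*There is a dimension $p$ with the following property. For every deterministic algorithm on $\mathbb R^p$ that makes $T$ calls, there exist an $L$-smooth, $\mu$-strongly convex function $f$ with $f(0)-f^\star\le16\varepsilon$, and an exogenous white noise with constant covariance, such that the output satisfies*

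$$\mathbb E[f(\hat x)-f^\star]\ge\varepsilon .$$

*The same holds for randomized algorithms, with white errors that depend on the queries.*

For $\kappa\ge2\cdot10^6$ and $T\ge\kappa^{1/3}$, the largest admissible $N$ gives an error $\Omega(\sigma^2\log^2\kappa/(\mu T))$, which matches the noise term of Corollary 4. For smaller $\kappa$, the classical bound $\Omega(\sigma^2/(\mu T))$ already matches.

The proof has three steps.

1. We build a function whose gradient puts harmonic weights on directions that have not yet been revealed.
2. We hide these weights with an error matrix whose operator norm has no logarithmic factor. This uses the Hilbert matrix, as in Menshov's example for orthogonal series.
3. We make the errors uncorrelated. For this, the oracle must be free to choose the revealed directions at random *after $f$ is fixed*. We therefore make $f$ symmetric, and the oracle breaks the symmetry by slightly tilting one direction that the algorithm has to follow.

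The random embedding and the treatment of distant queries follow standard constructions (Woodworth and Srebro, 2016; Diakonikolas and Guzmán, 2020).

### 4.1 A Symmetric Hard Function

We first take $\mu=1$. Set

$$M=2N,\qquad b=\lceil T/N\rceil,\qquad q=2M^5T^6,\qquad d=qM,$$

$$\rho=\frac{\sqrt M}{H_N}\ge1,\qquad \delta=\frac{10^{-2}}M,\qquad \lambda=\frac{10^{-3}}{M^2},\qquad \nu=\frac{10^{-5}}{M^3}.$$

Let $\mathcal A\subset\mathbb R^d$ consist of all vectors with $q$ entries equal to $\rho/(i\sqrt q)$ for each $i=1,\dots,N$, and all other entries zero. Every $a\in\mathcal A$ satisfies

$$a\ge0,\qquad a^\top\mathbf 1=\sqrt{qM},\qquad \|a\|\le\sqrt M. \tag{8}$$

For $y=(y_0,z)\in\mathbb R\times\mathbb R^d$ and $x\in\mathbb R^p$, let $\phi(y,x)$ be the maximum of

$$\phi_1=y_0+\sqrt M\,\Big\|\Big(z-\frac{\delta}{\sqrt q}\mathbf 1\Big)_+\Big\|,\qquad \phi_2=\max_{a\in\mathcal A}a^\top z-\frac1{10},\qquad \phi_3=2M(\|x\|-2).$$

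This function is convex and $2M$-Lipschitz. Let $\Phi$ be its Moreau envelope in $(y,x)$ with parameter $\nu$. For a linear isometry $U:\mathbb R^{1+d}\to\mathbb R^p$, define

$$f(x)=\Phi(U^\top x,x)+\tfrac12\|x\|^2 .$$

**Lemma 6 (Regularity and optimal value).** *The function $f$ is $1$-strongly convex and $(2\cdot10^6N^3)$-smooth. Moreover, $f^\star\le-1/4$ and $f(0)-f^\star\le1$.*

The proof is given in Appendix B.1.

Index the coordinates of $z$ by $\{1,\dots,q\}\times\{1,\dots,M\}$. The oracle draws independent uniform permutations $\tau_1,\dots,\tau_q$ of $\{1,\dots,M\}$, on which $f$ does not depend. For $1\le j\le M$, *group $j$* consists of the $q$ coordinates $(l,\tau_l(j))$, and $u_j$ is its indicator vector divided by $\sqrt q$. Let $u_0$ be the unit vector of the coordinate $y_0$. The vectors $u_0,\dots,u_M$ are orthonormal. Define

$$u_0'=u_0+\lambda\sum_{j=1}^Mj\,u_j,\qquad V_k=\operatorname{span}(u_0',u_1,\dots,u_k).$$

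**Lemma 7 (Values and gradients on the revealed subspace).** *Let $\|y\|\le\|x\|$.*

1. *If $\|x\|>5$, then $\Phi(y,x)\ge0$ and $\nabla\Phi(y,x)=(0,\,2Mx/\|x\|)$.*
2. *If $y\in V_k$ with $k\le N$, then $\Phi(y,x)\ge-0.11$, and $\nabla_y\Phi(y,x)=\sum_{j=0}^MG_ju_j$ with*
$$0\le G_0\le1,\qquad 0\le G_j\le\frac\rho{j-k}\ \text{ for } j>k .$$

The proof is given in Appendix B.2.

### 4.2 An Oracle That Reveals One Direction at a Time

Let $k(t)=\lceil t/b\rceil\le N$. Given the query $x_t$, let $\hat y_t$ be the orthogonal projection of $U^\top x_t$ onto $V_{k(t)}$. By Lemma 7, we may write $\nabla_y\Phi(\hat y_t,x_t)=\sum_jG_{tj}u_j$.

The oracle builds a matrix $\Xi\in\mathbb R^{T\times M}$ one row at a time. In row $t$, it sets

$$\Xi_{tj}=\lambda j\,G_{t0}-G_{tj}\qquad\text{for } j>k(t). \tag{9}$$

The remaining entries are provided by the next lemma.

**Lemma 8 (Causal completion).** *The entries $\Xi_{tj}$ with $j\le k(t)$ can be chosen at time $t$ so that $\|\Xi\|_{\rm op}\le s:=\pi\rho\sqrt b$.*

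**Proof.** Both terms in (9) are nonnegative, and $\lambda M\le\rho/M$. Hence $|\Xi_{tj}|\le\rho/(j-k(t))$ for $j>k(t)$.

Suppose the first $t-1$ rows have operator norm at most $s$. Consider the submatrix with rows $t'\le t$ and columns $j>k(t)$. Its entries are bounded in absolute value by $\rho/(i+i'+1)$, where $i=k(t)-k(t')\ge0$ and $i'=j-k(t)-1\ge0$. Each value of $i$ occurs for at most $b$ rows. By Hilbert's inequality (Fact A.1), this submatrix has norm at most $s$.

Parrott's theorem (Fact A.2) now completes row $t$ so that the first $t$ rows have norm at most $s$. We take the completion of smallest Euclidean norm. ∎

With $\xi_t=\sum_{j=1}^M\Xi_{tj}u_j$, the oracle answers

$$g_t=x_t+\nabla_x\Phi(\hat y_t,x_t)+U\big(\nabla_y\Phi(\hat y_t,x_t)+\xi_t\big). \tag{10}$$

By (9), the vector in parentheses is $G_{t0}u_0'$ plus a combination of $u_1,\dots,u_{k(t)}$, so it lies in $V_{k(t)}$. By induction, $x_t$ and $g_t$ depend on $U$ only through its restriction to $V_{k(t)}$. The same is true of the output $x_{T+1}=\hat x$, for which we set $k(T+1)=N$.

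For $t\le T+1$, define

$$\ell_t=\|U^\top x_t-\hat y_t\|\,\mathbb 1\{\|x_t\|\le5\}.$$

The function $\Phi$ is $2M$-Lipschitz and $(1/\nu)$-smooth. Together with Lemma 7, this gives

$$e_t=g_t-\nabla f(x_t)=U\xi_t+r_t\ \text{ with }\ \|r_t\|\le\frac{2\ell_t}\nu,\qquad f(\hat x)\ge-0.11-2M\ell_{T+1}. \tag{11}$$

Now draw $U$ uniformly at random. Condition on the permutations, on the algorithm's coins, and on the restriction of $U$ to $V_{k(t)}$. Then $x_t$ is fixed, and $U$ maps each unit vector of $V_{k(t)}^\perp$ to a uniform unit vector in a space of dimension at least $p-N-1$. Therefore

$$\mathbb E[\ell_t^2]\le\frac{25d}{p-N-1}.$$

For $p$ large enough in terms of $N$ and $T$, we can thus **fix** one $U$ for which $\sum_t\mathbb E[\ell_t^2]$ is as small as we wish. By (11) and Lemma 6, we may assume that

$$T\sum_{t=1}^T\mathbb E\|r_t\|^2\le s^2,\qquad \mathbb E[f(\hat x)-f^\star]\ge\frac18 . \tag{12}$$

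From here on, expectations are over the permutations and the algorithm's coins.

### 4.3 Making the Errors White

Say that a random sequence $(e_t)$ is *dominated* by a matrix $\Sigma\succeq0$ if, for all finitely supported sequences of deterministic vectors $(w_t)$,

$$\mathbb E\Big(\sum_tw_t^\top e_t\Big)^2\le\sum_tw_t^\top\Sigma w_t .$$

**Lemma 9 (From domination to white noise).** *If $(e_t)$ is dominated by $\Sigma$, there is a centered uncorrelated sequence with constant covariance $\Sigma$ that equals $(e_t)$ on an independent event of probability $1/2$.*

**Proof.** Stack the errors in a vector $\mathbf e$ and let $C=\mathbb E[\mathbf e\mathbf e^\top]\preceq I\otimes\Sigma$. With probability $1/2$, use $\mathbf e$. Otherwise use $-\mathbf e'+\sqrt2\,\mathbf g$, where $\mathbf e'$ is an independent copy of $\mathbf e$ and $\mathbf g$ is an independent centered Gaussian sequence with covariance $I\otimes\Sigma-C$. The mixture has mean zero and covariance $I\otimes\Sigma$. ∎

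The matrix $\Xi$ depends on the permutations through the queries. The next lemma shows that this dependence is harmless when $q$ is large.

**Lemma 10 (Domination by symmetry).** *Let $\Xi$ be any random $T\times M$ matrix with $\|\Xi\|_{\rm op}\le s$, possibly depending on the permutations. Then $\xi_t=\sum_j\Xi_{tj}u_j$ is the sum of two sequences dominated by matrices of trace at most $s^2$ and $3s^2$, respectively.*

The proof is given in Appendix B.3.

**Proof of Theorem 5.** By (12) and Fact A.5, $(r_t)$ is dominated by a matrix of trace at most $s^2$. With (11) and Lemma 10, $(e_t)$ is then a sum of three dominated sequences. It is therefore dominated by some $\Sigma$ with

$$\operatorname{tr}\Sigma\le3(s^2+3s^2+s^2)=\frac{30\pi^2Nb}{H_N^2}\le\frac{60\pi^2T}{\log^2(N+1)}.$$

Lemma 9 gives white errors with covariance $\Sigma$ under which $\mathbb E[f(\hat x)-f^\star]\ge1/16$.

For a deterministic algorithm, $(e_t)$ is a function of the permutations alone. It can be drawn in advance, and adding it to the exact gradients reproduces the answers (10). The noise is thus exogenous. For a randomized algorithm, the oracle applies (10) online on the first branch of the mixture, and draws $\mathbf e'$ from an independent simulated run on the second.

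Finally, apply the construction to the rescaled algorithm, and replace $f(x)$ by $16\varepsilon f\big(x\sqrt{\mu/(16\varepsilon)}\big)$. This function is $\mu$-strongly convex and $L$-smooth. Gaps are multiplied by $16\varepsilon$ and variances by $16\mu\varepsilon$. The expected gap is then at least $\varepsilon$, and the variance is at most $960\pi^2\cdot10^{-4}\sigma^2\le\sigma^2$. ∎

## 5. The Classical Iterations under White Noise

We return to two iterations analyzed by Kulunchakov and Mairal (2020), with $n=1$, and keep their labels. The first is proximal SGD:

$$x_k=\operatorname{Prox}_{\eta\psi}\big[x_{k-1}-\eta(\nabla f(x_{k-1})+e_k)\big]. \tag{A}$$

**Proposition 11 (Proximal SGD).** *For any white errors and $\eta\le1/(2L)$, the average $\hat x_K=\frac1K\sum_{k=1}^Kx_k$ satisfies*

$$\mathbb E[F(\hat x_K)-F^\star]\le\frac{2\,\mathbb E\|x_0-x^\star\|^2}{\eta K}+5\eta\sigma^2H_K^2 .$$

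The proof is given in Appendix B.4. Take $\eta=1/(2L)$ and $K=\lceil32\kappa\rceil$, and restart with growing batches as in Corollary 4. The resulting complexity is

$$O\Big(\kappa\log\frac\Delta\varepsilon\Big)+O\Big(\frac{\sigma^2\log^2(2\kappa)}{\mu\varepsilon}\Big),$$

whose noise term is optimal by Theorem 5.

The second iteration is accelerated SGD, here with $\psi=0$, step size $1/L$ and $y_0=x_0$:

$$x_k=y_{k-1}-\frac1L\big(\nabla f(y_{k-1})+e_k\big),\qquad y_k=x_k+\beta(x_k-x_{k-1}),\qquad \beta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}. \tag{C}$$

For conditionally centered errors, Kulunchakov and Mairal bound its noise floor by $\sigma^2/\sqrt{\mu L}$. This bound fails for white errors.

**Proposition 12 (Accelerated SGD loses a power of $\kappa$).** *Let $\kappa\ge256$. There are an $L$-smooth, $\mu$-strongly convex function on $\mathbb R^2$ and an exogenous white noise such that (C), started at the minimizer, satisfies for all large $k$*

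$$\mathbb E[f(x_k)-f^\star]\ge10^{-6}\,\kappa^{1/4}\frac{\sigma^2}{\sqrt{\mu L}}.$$

The proof is given in Appendix B.5.

## 6. Discussion

The mean and covariance of the errors do not determine the complexity of stochastic convex optimization. Replacing independence by whiteness costs a factor of order $\log^2\kappa$. For exogenous noise, querying the two gradients of the SVRG estimator in random order removes this cost.

Our results have three limitations.

- The lower bound uses a dimension polynomial in $T$, and we have not optimized its constants.
- Exogenous noise covers additive perturbations but not DropOut, whose errors depend on the query. Such errors fall under the fixed-order guarantee when they are white along the run.
- The noise in Theorem 5 is not pairwise independent. Our upper bounds apply to centered pairwise independent errors, but we do not know whether the squared logarithm is necessary for that smaller class.

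## Appendix A. Useful Mathematical Results

**Fact A.1 (Hilbert's inequality; Hardy et al., 1952).** The matrix $\big(1/(i+i'+1)\big)_{i,i'\ge0}$ has operator norm $\pi$.

**Fact A.2 (Parrott, 1978).** For real matrices of compatible sizes, in operator norm,

$$\min_X\left\|\begin{pmatrix}A_1&A_2\\X&A_3\end{pmatrix}\right\|=\max\left\{\big\|\begin{pmatrix}A_1&A_2\end{pmatrix}\big\|,\ \left\|\begin{pmatrix}A_2\\A_3\end{pmatrix}\right\|\right\}.$$

**Fact A.3 (Moreau envelope).** Let $\phi$ be convex and $B$-Lipschitz, and let $\Phi(v)=\min_{v'}\{\phi(v')+\|v-v'\|^2/(2\nu)\}$. Then $\Phi$ is convex, $B$-Lipschitz and $(1/\nu)$-smooth, and $\phi-\nu B^2/2\le\Phi\le\phi$. Moreover, $\nabla\Phi(v)\in\partial\phi(v')$ at $v'=v-\nu\nabla\Phi(v)$.

**Fact A.4 (Hoeffding, 1951).** For a uniform permutation $\tau$ of $\{1,\dots,M\}$ and real numbers $a_{ji}$,

$$\operatorname{Var}\Big(\sum_ja_{j,\tau(j)}\Big)\le\frac1{M-1}\sum_{j,i}a_{ji}^2 .$$

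**Fact A.5 (Small matrices are dominated).** Let $R$ be a symmetric matrix made of $T\times T$ square blocks of equal size, with nuclear norm $\|R\|_*$. Then $R\preceq I_T\otimes\Sigma$ for some $\Sigma\succeq0$ with $\operatorname{tr}\Sigma\le T\|R\|_*$.

Indeed, by the Cauchy–Schwarz inequality, the positive part $R_+$ is at most $T$ times its block diagonal. It suffices to take $\Sigma=T\sum_t(R_+)_{tt}$.

## Appendix B. Proofs of the Remaining Results

### B.1 Proof of Lemma 6

The map $x\mapsto(U^\top x,x)$ has norm $\sqrt2$. By Fact A.3, $f$ is $1$-strongly convex and smooth with constant $1+2/\nu\le2\cdot10^6N^3$, and

$$\phi-10^{-5}\le\Phi\le\phi. \tag{13}$$

Let $\bar u=(0,\mathbf 1/\sqrt d)$ and $x=-\frac12U(u_0+\bar u)$. At $(U^\top x,x)$ we have $\phi_1=-\frac12$, $\phi_2=-\frac12-\frac1{10}$ by (8), and $\phi_3<-\frac12$. Since $\|x\|^2=\frac12$, we obtain $f^\star\le-\frac14$.

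Finally, $f(0)\le0$, and $\phi_1\ge y_0$ gives $f(x)\ge-\|x\|-10^{-5}+\frac12\|x\|^2\ge-1$ for all $x$. ∎

### B.2 Proof of Lemma 7

By Fact A.3, $\nabla\Phi(y,x)\in\partial\phi(y',x')$, where $(y',x')=(y,x)-\nu\nabla\Phi(y,x)$. This point is within distance $r=2M\nu=2\cdot10^{-5}M^{-2}$ of $(y,x)$.

*Part 1.* Both $\phi_1$ and $\phi_2$ are at most $M\|y'\|\le M(\|x\|+r)$ at $y'$, whereas $\phi_3(x')\ge2M(\|x\|-r-2)$. For $\|x\|>5$, only $\phi_3$ is active. The gradient is then $(0,2Mx'/\|x'\|)$, which forces $x'$ to have the same direction as $x$. The bound $\Phi\ge0$ follows from (13).

*Part 2.* By Part 1, we may assume $\|y\|\le\|x\|\le5$. The function $\Phi$ is invariant under permutations of the coordinates of $z$, and $z$ is constant on each group. Hence $\nabla_y\Phi(y,x)$ and $y'$ are constant on each group, and belong to the span of $u_0,\dots,u_M$.

Write $y_j=u_j^\top y$ and $y_j'=u_j^\top y'$. Since $y\in V_k$,

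$$y_j=\lambda j\,y_0\quad\text{and}\quad|y_j|\le5\lambda M=\delta/2\qquad\text{for } j>k. \tag{14}$$

Choose $a\in\mathcal A$ supported on the groups $N+1,\dots,2N$. By (8) and (14), $\phi_2(y)\ge-\sqrt M\delta/2-0.1\ge-0.105$. Then (13) gives $\Phi\ge-0.11$.

The gradient is a convex combination of subgradients of the pieces that are active at $(y',x')$. It suffices to check the bounds on $G_0$ and $G_j$ for each piece.

- The piece $\phi_3$ does not depend on $y$.
- Subgradients of $\phi_1$ have coordinate $1$ along $u_0$. They vanish on the groups $j>k$, because $y_j'\le\delta/2+r<\delta$ there.
- Subgradients of $\phi_2$ have coordinate $0$ along $u_0$. We bound their other coordinates next.

Suppose $\phi_2$ is active. By (8), $\phi_2-\phi_1\le\delta\sqrt M-0.1-y_0'$ at $y'$. Therefore $y_0'\le-0.09$ and $y_0\le-0.08$. By (14), for $k<j<M$,

$$y_j'-y_{j+1}'\ge0.08\lambda-2r>0 .$$

A coordinate in group $j>k$ is thus strictly smaller than at least $(j-k-1)q$ other coordinates of $z'$. Any $a\in\mathcal A$ that maximizes $a^\top z'$ gives these other coordinates a weight at least as large. The weight of the coordinate is consequently at most $\rho/((j-k)\sqrt q)$.

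It follows that $0\le u_j^\top(0,a)\le\rho/(j-k)$. The same bounds hold for convex combinations of maximizers, which are the subgradients of $\phi_2$. ∎

### B.3 Proof of Lemma 10

All vectors here lie in $\mathbb R^d$. With $\bar u=\mathbf 1/\sqrt d$, we have $\mathbb E[u_j]=\bar u/\sqrt M$. Write

$$u_j=\frac{\bar u}{\sqrt M}+u_j^\perp,\qquad u_j^\perp=\frac1{\sqrt q}\sum_{l=1}^q\eta_{lj}.$$

Each $\eta_{lj}$ is centered, has norm at most one, depends only on $\tau_l$, and is supported on the coordinates $(l,\cdot)$. Accordingly, $\xi_t=\alpha_t\bar u+X_t$, where

$$\alpha_t=\frac1{\sqrt M}\sum_j\Xi_{tj},\qquad X_t=\sum_j\Xi_{tj}u_j^\perp .$$

Since $\sum_t\alpha_t^2\le s^2$, the Cauchy–Schwarz inequality shows that $(\alpha_t\bar u)$ is dominated by $s^2\bar u\bar u^\top$. It remains to treat $(X_t)$.

*A decoupled sequence.* Let $\Xi'$ be a copy of $\Xi$ that is independent of the permutations, and let $X_t'=\sum_j\Xi'_{tj}u_j^\perp$. For deterministic vectors $w_t$, set $a_j=\sum_t\Xi'_{tj}w_t$. Then $\sum_j\|a_j\|^2\le s^2\sum_t\|w_t\|^2$. Condition on $\Xi'$ and apply Fact A.4 to each of the independent permutations:

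$$\mathbb E\Big(\sum_tw_t^\top X_t'\Big)^2=\mathbb E\Big(\sum_ja_j^\top u_j^\perp\Big)^2\le\frac{s^2}{q(M-1)}\sum_t\|w_t\|^2\le\frac{2s^2}d\sum_t\|w_t\|^2 .$$

Thus $(X_t')$ is dominated by a matrix of trace $2s^2$.

*Concentration of bilinear forms.* Let $A$ be a $d\times d$ matrix with $\|A\|_{\rm op}\le1$. Consider the expansion

$$(u_j^\perp)^\top Au_{j'}^\perp=\frac1q\sum_{l,l'}\eta_{lj}^\top A\,\eta_{l'j'} .$$

Terms with different sets $\{l,l'\}$ are uncorrelated. Each term is bounded by the Frobenius norm of the corresponding $M\times M$ block of $A$. Hence

$$\operatorname{Var}\big((u_j^\perp)^\top Au_{j'}^\perp\big)\le\frac{2\|A\|_F^2}{q^2}\le\frac{2M}q. \tag{15}$$

*Comparison.* Let $R$ be the difference between the second-moment matrices of the stacked sequences $(X_t)$ and $(X_t')$. Its block $(t,t')$ is

$$\sum_{j,j'}\mathbb E\big[(Z_{jj'}-\mathbb EZ_{jj'})\,u_j^\perp(u_{j'}^\perp)^\top\big],\qquad Z_{jj'}=\Xi_{tj}\Xi_{t'j'},\quad|Z_{jj'}|\le s^2 .$$

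The nuclear norm is dual to the operator norm. By (15) and the Cauchy–Schwarz inequality, each summand therefore has nuclear norm at most $s^2\sqrt{2M/q}$. With our choice of $q$,

$$T\|R\|_*\le T^3M^2s^2\sqrt{2M/q}=s^2 .$$

By Fact A.5, $(X_t)$ is dominated by a matrix of trace at most $2s^2+s^2$. ∎

### B.4 Proof of Proposition 11

We compare each iterate with an average of earlier ones, as in last-iterate analyses (Shamir and Zhang, 2013) and in the multiplier method of Zames and Falb (1968).

Translate the problem so that $x^\star=0$ and $F^\star=0$. Smoothness, convexity and the optimality condition of the proximal step give, for every $z$,

$$F(x_k)-F(z)\le\Big(\frac{x_{k-1}-x_k}\eta-e_k\Big)^\top(x_k-z)+\frac1{4\eta}\|x_k-x_{k-1}\|^2. \tag{16}$$

Let $\alpha=1/(2H_K)$ and expand $(1-u)^\alpha=1-\sum_{i\ge1}a_iu^i$. The $a_i$ are nonnegative and sum to one, and for $l\le K$,

$$1-\sum_{i\le l}a_i=\prod_{i\le l}\Big(1-\frac\alpha i\Big)\ge1-\alpha H_K=\frac12 .$$

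Apply (16) with $z_k=\sum_{i<k}a_ix_{k-i}$, which is a convex combination of earlier iterates and $0$. By convexity, the left sides sum to at least $\frac12\sum_kF(x_k)$.

Let $X=(x_1,\dots,x_K)$ and let $Q$ be the lower shift on sequences of length $K$. Set

$$W=(I-Q)^\alpha X,\qquad V=(I-Q)X=(I-Q)^{1-\alpha}W .$$

Then $W_k=x_k-z_k$, $V_1=W_1=x_1$, and $V_k=x_k-x_{k-1}$ for $k\ge2$. The binomial expansion with exponent $1-\alpha$ gives $\|W-V\|\le\|W\|$, that is, $\|V\|^2\le2\langle V,W\rangle$. Summing (16) therefore yields

$$\frac12\sum_kF(x_k)\le-\frac{\langle V,W\rangle}{2\eta}-\langle e,W\rangle+\frac{x_0^\top x_1}{2\eta}+\frac{\|x_0\|^2}{4\eta}. \tag{17}$$

Non-expansiveness gives $\|x_1\|\le\|x_0\|+\eta\|e_1\|$. The last two terms of (17) are thus at most $\|x_0\|^2/\eta+\eta\|e_1\|^2/4$.

Extend $W$ and $e=(e_1,\dots,e_K)$ by zero and take Fourier transforms. By Parseval's identity, $\langle V,W\rangle=\frac1{2\pi}\int_{-\pi}^\pi\varphi\,\|\widehat W\|^2$, where

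$$\varphi(\omega)=\operatorname{Re}(1-e^{\mathrm i\omega})^{1-\alpha}\ge\Big(2\sin\frac{|\omega|}2\Big)^{1-\alpha}\sin\frac{\alpha\pi}2\ge\alpha\Big(\frac{|\omega|}\pi\Big)^{1-\alpha}.$$

Completing the square bounds the first two terms of (17) by $\frac\eta{4\pi}\int\|\hat e\|^2/\varphi$. By (3), $\mathbb E\|\hat e(\omega)\|^2\le K\sigma^2$, and we also have $\frac1{2\pi}\int1/\varphi\le\alpha^{-2}=4H_K^2$. Hence

$$\frac12\sum_k\mathbb E[F(x_k)]\le\frac{\mathbb E\|x_0\|^2}\eta+\frac{\eta\sigma^2}4+2\eta K\sigma^2H_K^2 .$$

Jensen's inequality concludes. ∎

### B.5 Proof of Proposition 12

By scaling, take $L=1$ and $\mu=\delta^2$ with $\delta\le1/16$. Identify $\mathbb R^2$ with $\mathbb C$. For $c>0$, define $f$ by $f(0)=0$ and

$$\nabla f(x)=\mu x+\min\Big(\frac12,\frac c{|x|}\Big)x .$$

This function is $1$-smooth and $\mu$-strongly convex, and $f(x)\ge c|x|/2$ for $|x|\ge2c$.

*Circular orbits.* For $\omega\in[\sqrt\delta,2\sqrt\delta]$, set

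$$\xi=1-e^{-\mathrm i\omega},\qquad h=|\xi|^2=\xi+\bar\xi,\qquad P=1+\beta\xi,\qquad r=\frac c{|P|(h-\mu)}.$$

We have $\delta/2\le h-\mu\le h\le4\delta$ and $1\le|P|\le2$. Hence $2c\le c/(8\delta)\le r\le2c/\delta$.

Along the orbit $x_k=re^{\mathrm i\omega k}$, we have $y_k=Px_k$ and $\nabla f(y_k)=hy_k$. Iteration (C) follows this orbit if

$$e_k=\big((1-h)P-e^{\mathrm i\omega}\big)x_{k-1}=-(1-\beta+\beta h)\,\xi\,x_{k-1}.$$

Since $1-\beta\le2\delta$, these errors have the form $e_k=A(\omega)e^{\mathrm i\omega k}$ with $|A(\omega)|\le24c\sqrt\delta$.

*The noise.* Draw $\omega$ uniformly in its range and, independently, a time $k_0$ uniformly in $\{1,\dots,K_0\}$. Use zero errors before $k_0$. Choose $e_{k_0}$ and $e_{k_0+1}$ so that $x_{k_0}$ and $x_{k_0+1}$ lie on the orbit, and use the errors above from then on.

Let $(w_k)$ be real weights with finite support. By Parseval's identity in $\omega$,

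$$\mathbb E\Big|\sum_{k\ge k_0+2}w_ke_k\Big|^2\le576c^2\delta\cdot\frac{2\pi}{\sqrt\delta}\sum_kw_k^2 .$$

The two initial errors are bounded by a constant $A_0$ that does not depend on $k_0$, $K_0$ or $\omega$. Their weighted sum has second moment at most $4A_0^2\sum_kw_k^2/K_0$. For $K_0$ large, Minkowski's inequality gives

$$\mathbb E\Big|\sum_kw_ke_k\Big|^2\le4000c^2\sqrt\delta\sum_kw_k^2 .$$

Treating the two coordinates separately shows that $(e_k)$ is dominated by $8000c^2\sqrt\delta\,I_2$. Choose $c$ so that the trace of this matrix is $\sigma^2$, and apply Lemma 9. For $k>K_0$, the iterate is on the orbit with probability at least $1/2$. Therefore

$$\mathbb E[f(x_k)-f^\star]\ge\frac{c^2}{32\delta}=\frac{\sigma^2\delta^{-3/2}}{512000}\ge10^{-6}\,\kappa^{1/4}\frac{\sigma^2}{\sqrt{\mu L}}. \qquad∎$$
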